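# Input Drift in Data-Driven Tracking MPC under Changing Setpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study data-driven tracking model predictive control (MPC) of linear systems for which the setpoint does not determine the equilibrium input, and we ask whether repeated setpoint changes can carry the input away. Suppose that the admissible equilibria form a polyhedron with a margin to the constraints, and that the initial error and the setpoint increments are small compared to this margin. We prove that the excursion of the input is then at most proportional to the initial error plus the range of the setpoint, however often the setpoint changes. Larger steps can act as a ratchet. Consider the scheme without input setpoint and input constraints, for strictly proper systems with $n$ states, $m$ inputs and $p$ outputs, where $n\ge m>p\ge2$. For almost every such system, there are polytopic output constraints and two setpoints such that alternating between them, with any sufficiently long dwell time, makes the input diverge. Both results rest on a conservation law for the closed loop. An exactly solvable example shows both regimes.

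## 1. Introduction

By the result of Willems et al. (2005), one sufficiently rich experiment can replace the model of a linear time-invariant system. Predictive controllers built on this fact were studied, among others, by Coulson et al. (2019) and Berberich et al. (2021). Berberich et al. (2020) combined such a controller with the artificial equilibrium of Limon et al. (2008). Their scheme remains feasible under arbitrary setpoint changes. For a constant setpoint, they prove exponential stability of the optimal reachable equilibrium, under a strong convexity assumption that makes this equilibrium unique.

An attractive feature of the scheme, used in their example, is that the weight $S$ on the input setpoint may be zero. The controller then finds an equilibrium input by itself. But the unknown system may have many equilibrium inputs for the same output, and nothing in the cost prefers one of them. This suggests a question: *if the setpoint keeps changing within a bounded range, does the input stay within a comparable range?* Convergence after each change does not settle this, because the displacements may add up.

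We show that the size of the individual changes is decisive.

- Suppose that the admissible equilibria form a polyhedron with margin $\rho$ to the constraints, and that the initial error and the setpoint increments are below a fixed multiple of $\rho$. Then the displacements do not accumulate (Theorem 4). This holds for all positive semidefinite offset weights, including for unreachable setpoints.
- For almost every strictly proper system with $n\ge m>p\ge2$, with $S=0$ and unconstrained inputs, suitable output constraints turn a square-wave setpoint into a linearly growing input (Theorem 7). Waiting longer between the changes does not prevent this.

To our knowledge, this question has not been treated. The standard convergence theorems for tracking MPC concern a fixed target; see the surveys of J. Köhler et al. (2023) and Krupa et al. (2024). The same is true for zone tracking (Ferramosca et al., 2010) and for the transient performance bounds of M. Köhler et al. (2023) and Ehmann et al. (2025). Redundancy at steady state is called weak input redundancy by Zaccarian (2009), and industrial MPC removes it by assigning resting values to the inputs (Qin and Badgwell, 2003).

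The closest known phenomenon is the drift of redundant manipulators along closed paths (Klein and Huang, 1983). That drift comes from nonlinear kinematics and persists at arbitrarily low speed, whereas the drift found here disappears under a rate limit. The induction in our proof of Theorem 4 adapts an idea from oscillation inequalities for reflected paths (Bernard and El Kharroubi, 1991; Williams, 1998); see also Meshulam (1996) on products of projections.

Section 2 introduces the setting. Section 3 recalls the scheme, derives the conservation law, and proves both theorems. Section 4 contains the example, and Section 5 concludes.

## 2. Preliminaries

### 2.1 Notation

We write $\|x\|$ for the Euclidean norm, $\operatorname{dist}$ for the Euclidean distance, and $\|x\|_P^2=x^\top Px$. Inputs and outputs are collected in $w=(u,y)$. The samples $w_a,\dots,w_b$ are stacked in $w_{[a,b]}$, and $H_L(w)$ is the Hankel matrix whose columns are all windows of $w$ of length $L$.

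### 2.2 Data-driven system representation

The unknown system has a minimal realization
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t$$
with $n$ states, $m$ inputs and $p$ outputs. As in Berberich et al. (2020), $B$ has full column rank and measurements are noise-free. An input sequence $u$ is persistently exciting of order $L$ if $H_L(u)$ has full row rank.

**Theorem 1** (Willems et al., 2005). *If $w^{\rm d}$ is a trajectory whose input is persistently exciting of order $L+n$, then the image of $H_L(w^{\rm d})$ is the space of all trajectories of length $L$.*

### 2.3 Input-output equilibria

A pair $r=(u^s,y^s)$ is an equilibrium if $x^s=Ax^s+Bu^s$ and $y^s=Cx^s+Du^s$ for some $x^s$. The equilibria form a subspace $\mathcal E$. By observability, $x^s=Xr$ for a linear map $X$ on $\mathcal E$. This map is injective because $B$ has full column rank.

The constraints are $w_t\in\mathbb W=\mathbb U\times\mathbb Y$, and the admissible equilibria are $\mathcal R=\mathcal E\cap(\mathbb U^s\times\mathbb Y^s)$. None of these sets has to be bounded.

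**Assumption 2.** The set $\mathbb W$ is closed and convex, and
$$\mathcal R=\{r\in\mathcal E: a_i^\top r\le b_i,\ i=1,\dots,q\}$$
is a nonempty polyhedron. For some $\rho>0$, every point within distance $\rho$ of $\mathcal R$ lies in $\mathbb W$.

For a setpoint $\theta=(u^T,y^T)$ and weights $S,T\succeq0$, the offset cost is
$$f_\theta(r)=\|E(r-\theta)\|^2,\qquad E=\operatorname{diag}(S,T)^{1/2}.$$
It does not change along the *redundant directions* $\mathcal N=\mathcal E\cap\ker E$. For $S=0$ and $T\succ0$, these are the equilibria with zero output, so $\mathcal N\neq\{0\}$ whenever $m>p$.

Let $\pi(\theta)$ be the projection of $E\theta$ onto the polyhedron $E\mathcal R$. The optimal reachable equilibria are
$$\mathcal R^*(\theta)=\{r\in\mathcal R:Er=\pi(\theta)\},$$
and we denote their cost by $f^*_\theta$.

By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the violation of its defining relations, and the constant does not depend on their right-hand sides. Together with the projection inequality, this gives
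$$\operatorname{dist}(r,\mathcal R^*(\theta))\le h_0\|Er-\pi(\theta)\|,\qquad \|Er-\pi(\theta)\|^2\le f_\theta(r)-f_\theta^* \tag{1}$$
for all $r\in\mathcal R$, where $h_0$ is independent of $\theta$ and of the $b_i$.

## 3. Data-driven tracking MPC with non-unique equilibria

We recall the scheme and derive its conservation law in Section 3.1. Small setpoint changes are treated in Section 3.2 and large ones in Section 3.3.

### 3.1 Tracking MPC scheme

At time $t$, the controller of Berberich et al. (2020) solves
$$
\begin{aligned}
\min_{\alpha,\bar w,r}\quad&\sum_{k=0}^L\big(\|\bar u_k-u^s\|_R^2+\|\bar y_k-y^s\|_Q^2\big)+f_{\theta_t}(r)\\
\text{s.t.}\quad&\bar w_{[-n,L]}=H_{L+n+1}(w^{\rm d})\alpha,\qquad \bar w_{[-n,-1]}=w_{[t-n,t-1]},\\
&\bar w_k=r\quad(L-n\le k\le L),\\
&\bar w_k\in\mathbb W\quad(0\le k\le L),\qquad r\in\mathbb U^s\times\mathbb Y^s,
\end{aligned}\tag{2}
$$
and applies $u_t=\bar u_0$. Throughout, $Q,R\succ0$, $L\ge2n$, and the input data are persistently exciting of order $L+2n+1$. We put $K=L-n$.

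For the analysis, let $\mathcal D$ be the space of trajectories $e=(e_k)_{k\ge0}$ with $e_k=0$ for $k\ge K$. It carries the inner product
$$\langle e,e'\rangle=\sum_ke_k^\top\operatorname{diag}(R,Q)\,e_k'.$$
We write $|\cdot|$ for the corresponding norm, also for a single sample. Let $\sigma$ be the left shift on $\mathcal D$, and let $\Xi e$ be the initial state of $e$. The map $\Xi$ is well defined by observability, and it is onto by controllability, since $K\ge n$.

By Theorem 1, the substitution $\bar w_k=r+e_k$ turns (2) into
$$\min_{r\in\mathcal R,\ e\in\mathcal D}\ |e|^2+f_{\theta_t}(r)\quad\text{s.t.}\quad Xr+\Xi e=x_t,\quad r+e_k\in\mathbb W\ \text{ for all }k.\tag{3}$$
Since $X$ is injective, a feasible problem has a unique solution $(r_t,e(t))$. The closed loop is
$$w_t=r_t+e_0(t),\qquad x_{t+1}=Xr_t+\Xi\sigma e(t).$$
The pair $(r_t,\sigma e(t))$ is feasible at time $t+1$, whatever the setpoint.

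The *relaxed problem* is (3) without the constraints $r+e_k\in\mathbb W$. To solve it, put
$$P=(\Xi\Xi^*)^{-1},\qquad F=\Xi\sigma\Xi^*P,$$
where $\Xi^*$ is the adjoint. The shortest $e$ with $\Xi e=\xi$ is $\Xi^*P\xi$, and its norm is $\|\xi\|_P$. Hence, in the relaxed loop, $r_t$ minimizes $\|x_t-Xr\|_P^2+f_{\theta_t}(r)$ over $\mathcal R$, and
$$x_{t+1}=x_t-(I-F)\xi_t,\qquad \xi_t=x_t-Xr_t.\tag{4}$$

**Lemma 3** (conservation law). *The matrix $I-F$ is invertible, and $M=P(I-F)^{-1}$ satisfies*
$$x^\top Mx\ge\tfrac12\|x\|_P^2\quad\text{for all }x.\tag{5}$$
*In the relaxed loop, let $d\in\mathcal N$ satisfy $a_i^\top d=0$ for every inequality $i$ that is active at $r_t$. Then*
$$(Xd)^\top Mx_{t+1}=(Xd)^\top Mx_t.$$

**Proof.** Let $e=\Xi^*P\xi$. Since $\sigma e$ has initial state $F\xi$,
$$\|F\xi\|_P^2\le\|\xi\|_P^2-|e_0|^2 .$$
If $F\xi=\xi$, then $e_0=0$. This gives $A\xi=\xi$ and $C\xi=0$, so $\xi=0$. Thus $I-F$ is invertible. For $x=(I-F)\xi$ we obtain
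$$2x^\top Mx=\|\xi\|_P^2-\|F\xi\|_P^2+\|x\|_P^2\ge\|x\|_P^2.$$
Finally, $r_t$ can be moved slightly in both directions $\pm d$ without leaving $\mathcal R$ or changing the offset cost. Optimality gives $(Xd)^\top P\xi_t=0$, while $M(x_{t+1}-x_t)=-P\xi_t$ by (4). ∎

### 3.2 Closed-loop guarantees for small setpoint changes

The conserved quantities change with the active inequalities, and possibly none of them survives a whole run. Nevertheless, they confine the input.

**Theorem 4.** *Let Assumption 2 hold and let $S,T\succeq0$. There is a constant $c$, depending only on the system, $L,Q,R,S,T$ and the vectors $a_i$, such that the following holds.*

*(a) If $\theta_t\equiv\theta$ and (2) is feasible at $t=0$, then $w_t$ converges exponentially to a single point of $\mathcal R^*(\theta)$.*

*(b) Let $(\theta_t)$ be any setpoint sequence with*
$$\varepsilon:=\operatorname{dist}(x_0,X\mathcal R^*(\theta_0))+\sup_t\|\theta_{t+1}-\theta_t\|\le\rho/c.$$
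*Then (2) is feasible at all times, $\operatorname{dist}(w_t,\mathcal R^*(\theta_t))\le c\varepsilon$, and, for all $t_1\le t_2$,*
$$\|w_{t_2}-w_{t_1}\|\le c\Big(\varepsilon+\max_{t_1\le i,j\le t_2}\|\theta_i-\theta_j\|\Big).\tag{6}$$

**Proof.** The letter $c$ denotes constants with the stated dependence, which may change from line to line.

**(a.1). Decay of the optimal cost.** Let the setpoint be constant, and let $V_t$ be the optimal value of (3). The cost is $|e|^2$ plus a convex function. Thus, at time $t+1$, the cost of any feasible pair $(r,e)$ is at least $V_{t+1}+|e-e(t+1)|^2$. The shifted pair gives
$$V_t-V_{t+1}\ge|e_0(t)|^2+|\Delta(t)|^2,\qquad \Delta(t)=e(t+1)-\sigma e(t).$$
For $0\le k<K$, telescoping yields
$$e_k(t)=e_0(t+k)-\sum_{i=0}^{k-1}\Delta_{k-i-1}(t+i).$$
The right-hand side has at most $K$ terms, and no term occurs for two values of $k$. By the Cauchy–Schwarz inequality,
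$$|e(t)|^2\le K(V_t-V_{t+K}).\tag{7}$$
The same holds for the relaxed loop.

**(a.2). Bounds for the relaxed problem.** Let $r$ solve the relaxed problem at $(x,\theta)$, and put
$$\xi=x-Xr,\qquad g=f_\theta(r)-f^*_\theta,\qquad W=\|\xi\|_P^2+g.$$
Let $\delta(x,\theta)$ be the distance from $x$ to $X\mathcal R^*(\theta)$ in the norm $\|\cdot\|_P$.

By (1), some $r^*\in\mathcal R^*(\theta)$ satisfies $\|X(r-r^*)\|_P\le h\sqrt g$, where $h$ is a constant. Convexity of $f_\theta$ and optimality of $r$ give
$$g\le\nabla f_\theta(r)^\top(r-r^*)\le2\xi^\top PX(r-r^*)\le2h\|\xi\|_P\sqrt g .$$
Moreover, $\delta\le\|\xi\|_P+h\sqrt g$, and every point of $\mathcal R^*(\theta)$ is a candidate in the relaxed problem. Therefore,
$$W\le(1+4h^2)\|\xi\|_P^2,\qquad W\le\delta^2\le(1+h^2)W.\tag{8}$$

**(a.3). Convergence.** Let $\Phi_\theta$ be the one-step map (4). Along its iterates, $W$ is non-increasing. By (7) and (8), it contracts by the factor $1-1/(K(1+4h^2))$ every $K$ steps. Hence, for some $\lambda\in(0,1)$,
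$$\delta(\Phi_\theta^j(x),\theta)\le c\lambda^j\delta(x,\theta)\quad\text{for all }x,\theta,j.\tag{9}$$

In the actual loop, (7) gives $e(t)\to0$. From some time on, all predictions therefore lie in the interior of $\mathbb W$, and by convexity they solve the relaxed problem. Then $\xi_t$ decays exponentially by (8) and (9). By (4), $x_t$ converges exponentially, and its limit lies in $X\mathcal R^*(\theta)$. Since $X$ is injective, (a) follows.

**(b.1). Tracking error.** The relaxed problem minimizes, over a convex set, a quadratic with fixed positive definite Hessian and a linear term that is linear in $(x,\theta)$. Thus $\Phi_\theta(x)$ is Lipschitz in $(x,\theta)$. So is $\delta(x,\theta)$, by (1) and because $\pi$ is Lipschitz.

Run the relaxed loop with the given setpoints, and write $\delta_t=\delta(x_t,\theta_t)$. Fix $J$ such that the factor in (9) is at most $1/2$ for $j=J$. Comparison with the loop whose setpoint is frozen at $\theta_t$ gives
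$$\delta_{t+J}\le\tfrac12\delta_t+c\varepsilon,\qquad \delta_{t+j}\le c(\delta_t+\varepsilon)\quad(0\le j\le J).$$
Hence $\delta_t\le c\varepsilon$ for all $t$. By (1) and (8),
$$|e(t)|=\|\xi_t\|_P\le c\varepsilon,\qquad\|Er_t-\pi(\theta_t)\|\le c\varepsilon.\tag{10}$$
If $\varepsilon\le\rho/c$ for a large enough $c$, all relaxed predictions lie in $\mathbb W$. The relaxed loop is then the actual loop, and the bound on $\operatorname{dist}(w_t,\mathcal R^*(\theta_t))$ follows from (1) and (10).

**(b.2). Induction over the active inequalities.** Let $\omega$ be the term in parentheses in (6). By (4) and (10),
$$\|r_{t+1}-r_t\|\le c\omega,\qquad\|E(r_t-r_s)\|\le c\omega\qquad(t_1\le s\le t\le t_2).\tag{11}$$
Let $\mathcal I(s,t)$ be the set of inequalities that are active at one or more of $r_s,\dots,r_t$. We show by induction on $k\in\{0,\dots,q\}$ that
$$\|r_t-r_s\|\le c\omega\quad\text{whenever }t_1\le s\le t\le t_2\text{ and }\#\mathcal I(s,t)\le k.\tag{12}$$

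Let $\mathcal I=\mathcal I(s,t)$ have $k$ elements. We first claim that
$$|a_i^\top(r_t-r_s)|\le c\omega\quad\text{for all }i\in\mathcal I.\tag{13}$$
For $k=0$ there is nothing to prove. Otherwise, let $s'$ be the first time with $\mathcal I(s,s')=\mathcal I$. The induction hypothesis gives $\|r_j-r_s\|\le c\omega$ for $s\le j<s'$, and (11) extends this to $j=s'$. Every $i\in\mathcal I$ is active at one of these times, so $|a_i^\top r_s-b_i|\le c\omega$. The same argument, run backwards from $t$, gives $|a_i^\top r_t-b_i|\le c\omega$. This proves (13).

By (11) and (13), $r_t-r_s$ is within distance $c\omega$ of some $d\in\mathcal E$ with $Ed=0$ and $a_i^\top d=0$ for all $i\in\mathcal I$. The constant is uniform because there are finitely many sets $\mathcal I$. By (10),
$$x_t-x_s=Xd+z\quad\text{with }\|z\|\le c\omega.$$
Lemma 3 applies to this $d$ at every time from $s$ to $t$, so $(Xd)^\top M(x_t-x_s)=0$. Using (5),
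$$\tfrac12\|Xd\|_P^2\le(Xd)^\top MXd=-(Xd)^\top Mz\le c\omega\|Xd\|_P .$$
Thus $\|d\|\le c\omega$, which proves (12). The case $k=q$, together with (10), gives (6). ∎

Step (a.1) applies the strong convexity argument of Berberich et al. (2020, Case 2b) to the whole predicted deviation, which makes uniqueness of the optimal equilibrium unnecessary. The main point is step (b.2). Summing the tracking errors would bound the input excursion by the total variation of the setpoint, which is infinite for every non-constant periodic signal. The bound (6) involves only its range.

Part (b) does not extend to general convex sets $\mathcal R$. If the equilibrium inputs fill a disc and the output is a linear function of them, the optimal inputs form a chord. Near tangency, a setpoint change of size $\varepsilon$ shrinks a chord of length of order $\sqrt\varepsilon$ to a point.

### 3.3 Closed-loop drift for large setpoint changes

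In this section,
$$D=0,\qquad S=0,\qquad T\succ0,\qquad\mathbb U=\mathbb U^s=\mathbb R^m,\tag{14}$$
and $\mathbb Y,\mathbb Y^s$ are polyhedra. In the two lemmas we also allow the formal value $T=\infty$. It means that the offset cost is replaced by the constraint $y^s=y^T$. In either case, $\mathcal N$ is the space of equilibria with zero output.

Output constraints are invariant along $\mathcal N$, so one might expect them to respect the conservation law. The next lemma gives the exact defect. For $d\in\mathcal N$, define $\psi(d)\in\mathcal D$ by
$$\langle\psi(d),e\rangle=(Xd)^\top M\,\Xi(e-\sigma e)\quad\text{for all }e\in\mathcal D,\tag{15}$$
and let $\Gamma_kd$ be the output of $\psi(d)$ at step $k$. The linear maps $\Gamma_k$ depend only on the system and on $Q,R,L$.

**Lemma 5.** *Write the constraint terms in the Lagrangian of (3) at the solution for time $t$ as $\sum_{k<K}\nu_k^\top\bar y_k+(\nu^s)^\top y^s$, up to a constant and keeping $Xr+\Xi e=x_t$ explicit. Then, for all $d\in\mathcal N$,*
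$$(Xd)^\top M(x_{t+1}-x_t)=\tfrac12\sum_{k<K}\nu_k^\top\Gamma_kd.$$

**Proof.** Inserting $e=\Xi^*P\xi$ into (15) gives $(\Xi\psi(d))^\top P\xi=(Xd)^\top P\xi$ for all $\xi$. Hence $\Xi\psi(d)=Xd$, and the variation $(d,-\psi(d))$ of $(r,e)$ preserves $Xr+\Xi e$. It leaves $y^s$ unchanged and changes $\bar y_k$ by $-\Gamma_kd$. Stationarity yields
$$2\langle\psi(d),e(t)\rangle+\sum_{k<K}\nu_k^\top\Gamma_kd=0.$$
Now use (15) and $x_t-x_{t+1}=\Xi(e(t)-\sigma e(t))$. ∎

Call the closed loop without any inequality constraints the *free loop*. It is linear. By Theorem 4(a), its dynamics on $\mathbb R^n/X\mathcal N$ are exponentially stable; for $T=\infty$, apply the theorem with $\mathbb Y^s=\{0\}$.

Let $v$ be the output of an equilibrium. For $t\ge0$ and $1\le k\le K$, let $\eta_k^+(t)$ be the prediction $\bar y_k$ made at time $t$ by the free loop with $x_0=0$ and $y^T\equiv v$. The index $k=K$ gives $y^s$. By linearity, the predictions for the return step from $v$ to $0$ are
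$$\eta_k^-(t)=v-\eta_k^+(t).$$

**Lemma 6.** *Suppose that there are $a\in\mathbb R^p$, $t^*\ge0$ and $1\le k^*<K$ such that $a^\top\Gamma_{k^*}\neq0$ and*
$$b^*:=a^\top\eta^+_{k^*}(t^*)>b',\tag{16}$$
*where $b'$ is the supremum of $a^\top\eta_k^\pm(t)$ over all other choices of the sign, $k$ and $t$. Put $b^s=(b^*+b')/2$.*

*Then there are $b\in(b^s,b^*)$ and $c_1,c_2,\tau_0>0$ with the following property. Let $\mathbb Y=\{a^\top y\le b\}$, $\mathbb Y^s=\{a^\top y\le b^s\}$ and $x_0=0$, and let $y^T$ take the values $v,0,v,0,\dots$ for $\tau\ge\tau_0$ steps each. Then the problem is always feasible, the predicted outputs are bounded uniformly in $t$ and $\tau$, and*
$$\|u_t\|\ge c_1t/\tau-c_2\quad\text{for all }t.\tag{17}$$

**Proof.** Letting $t\to\infty$ shows $b'\ge\max\{0,a^\top v\}$. Put $\beta=b^*-b$, with $\beta\in(0,1]$ to be chosen.

Consider an auxiliary loop that acts as the free loop, except that it imposes $a^\top\bar y_{k^*}=b$ at step $t^*$ of each cycle of length $2\tau$. Let $\zeta$ be the amount by which the free solution would exceed $b$ at that step. The variation in the proof of Lemma 5 shows that $a^\top\bar y_{k^*}$ is not constant on the affine set of predictions. Since the cost is a strictly convex quadratic on this set, the added equality shifts the solution by $\zeta$ times a fixed vector. Its multiplier is $\kappa\zeta$ for a fixed $\kappa>0$.

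Adding an element of $X\mathcal N$ to the state changes neither $e$ nor the predicted outputs. Suppose that a cycle starts within distance $\mu\le1$ of $X\mathcal N$. By superposition and exponential stability modulo $X\mathcal N$, there are $c$ and $\lambda\in(0,1)$, independent of $\beta$, $\mu$ and $\tau>t^*$, such that:

- $|\zeta-\beta|\le c\mu$;
- during the cycle, $|e(t)|\le c$, and every prediction $\bar y_k$ with $1\le k\le K$ is within $c(\beta+\mu+\lambda^\tau)$ of the corresponding $\eta^\pm_k$;
- the cycle ends within distance $c\lambda^\tau$ of $X\mathcal N$.

Choose $\beta<b^*-b^s$, then $\mu>0$, and then $\tau_0>t^*$ such that
$$c\mu\le\beta/2,\qquad c\lambda^{\tau_0}\le\mu,\qquad c(\beta+\mu+\lambda^{\tau_0})<b^s-b'.$$
By induction, the estimates hold in every cycle. The multiplier of the added equality is at least $\kappa\beta/2>0$. All other predictions with $k\ge1$, including $y^s$, satisfy $a^\top\bar y_k<b^s$. The constraint at $k=0$ holds because $y_0=0$ and because, for $D=0$, the current output equals the previous prediction $\bar y_1$. Thus the auxiliary loop satisfies the optimality conditions of (3), and it is the actual closed loop.

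Choose $d\in\mathcal N$ with $a^\top\Gamma_{k^*}d=1$. By Lemma 5, $(Xd)^\top Mx_t$ increases by at least $\kappa\beta/4$ once per cycle and is otherwise constant. Since $e(t)$ and $y_t$ are bounded and $x_t=X(w_t-e_0(t))+\Xi e(t)$, we obtain (17). ∎

Lemma 6 asks only for an isolated peak of the predictions, at a step where the conservation law has a defect. With two or more outputs, this is the typical situation.

**Theorem 7.** *Fix $n\ge m>p\ge2$, $L\ge2n$ and $Q,R\succ0$, and assume (14). For Lebesgue-almost every $(A,B,C)$, the following holds.*

*(a) For every $T\succ0$, there are full-dimensional polytopes $\mathbb Y^s\subset\operatorname{int}\mathbb Y$, two setpoints, and constants $c_1,c_2,\tau_0>0$ with this property: if $x_0=0$ and the setpoints alternate every $\tau\ge\tau_0$ steps, then (2) is always feasible and the input satisfies (17).*

*(b) If $\lambda_{\min}(T)$ is sufficiently large, both setpoints can be chosen reachable, in the interior of $\mathbb Y^s$.*

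**Proof.** After a linear change of input and output coordinates, $Q$ and $R$ are identity matrices. Let $\Omega$ be the set of minimal triples $(A,B,C)$ for which $B$ has full column rank and
$$\begin{bmatrix}A-I&B\\C&0\end{bmatrix}\tag{18}$$
has full row rank. Its complement is a proper algebraic set, and this is true for all dimensions $n\ge m\ge p\ge1$. On $\Omega$, every $v\in\mathbb R^p$ is an equilibrium output, and $\mathcal N$ corresponds to the kernel of (18).

**(i). Generic conditions.** For $T=\infty$, write
$$\eta^-_k(t)=Z_k(t)v,\qquad\eta_k^+(t)=(I-Z_k(t))v.$$
Then $Z_K(t)=0$, and $Z_k(t)\to0$ as $t\to\infty$. We claim that almost every system satisfies the following conditions, where $1\le k,k'<K$ and $t,t'\ge0$:

1. $Z_1(0)$ is not a multiple of the identity.
2. $Z_k(t)+Z_{k'}(t')\ne I$, and $Z_k(t)\ne Z_{k'}(t')$ unless $(k,t)=(k',t')$.
3. $\Gamma_k\neq0$.

We represent $\Gamma_k$ by its composition with the orthogonal projection onto the kernel of (18). All these matrices are then obtained by solving linear equations that are nonsingular on $\Omega$, so they are rational in $(A,B,C)$. There are countably many conditions. It therefore suffices to satisfy each of them separately at one point of $\Omega$.

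We use direct sums of a small system and a fixed system of the remaining dimensions that has the properties defining $\Omega$. For such sums, $Z_k(t)$ and $\Gamma_k$ are block diagonal.

**(ii). Conditions 1 and 2.** Take the block $x^+=\alpha x+u$, $y=\gamma x$, with $\alpha,\gamma>0$. The remaining dimensions are $(n-1,m-1,p-1)$. The corresponding entry of $Z_k(t)$ is $\varphi_1^t\varphi_k$, where $(\varphi_k)$ is the state sequence of the cheapest $K$-step transfer from $1$ to $0$. As $\gamma\to0$, it tends to the transfer of minimal input energy,
$$\varphi_k=\alpha^k\,\frac{1+\alpha^2+\dots+\alpha^{2(K-k-1)}}{1+\alpha^2+\dots+\alpha^{2(K-1)}}\qquad(0\le k<K).\tag{19}$$
It is enough to check each condition in this limit.

Condition 1 can be met because $\varphi_1$ varies with $\alpha$ while the other block is fixed. The first part of condition 2 holds for small $\alpha$.

For the second part, suppose that $\varphi_1^t\varphi_k=\varphi_1^{t'}\varphi_{k'}$ for all $\alpha$, where $t\ge t'$ without loss of generality. The orders of vanishing at $\alpha=0$ give $k'=k+j$ with $j=t-t'$. At $\alpha=1$ we obtain
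$$(1-1/K)^j(1-k/K)=1-(k+j)/K.$$
For $j\ge1$, the left-hand side is at least $(1-j/K)(1-k/K)$, which exceeds the right-hand side. Hence $j=0$.

**(iii). Condition 3.** Take the block with matrices $\operatorname{diag}(1,\frac12)$, $I$ and $\gamma[1\ \ 1]$. The remaining dimensions satisfy $n-2\ge m-2\ge p-1\ge1$. Let $d$ be the redundant direction with steady state $(-1,1)$ in this block.

Parametrize the trajectories of the block by their state sequences. At $\gamma=0$, the inner product is still positive definite, and $I-F$ is invertible by (19). Hence $\psi(d)$ has a limit as $\gamma\to0$. By (15), this limit is orthogonal to every trajectory whose first two states agree.

At $\gamma=0$ the two components decouple. Let $(z_k)$ be the component of the limit that belongs to the pole $\alpha\in\{1,\frac12\}$. Testing with sequences that start with $0,0$ shows that $z_1,z_2,\dots$ is a minimum-energy transfer to zero. By (19), applied with $K-1$ steps, $z_k$ has the sign of $z_1$ for $1\le k<K$.

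Now test with the sequence that starts with $1,1$ and continues with minimal energy $\chi>0$. This gives
$$(1-\alpha)(z_1-\alpha z_0)+\chi z_1=0.$$
For $\alpha=1$ we get $z_1=0$. For $\alpha=\frac12$ and $z_0=1$ we get $z_1>0$. Therefore the entry of $\gamma^{-1}\Gamma_kd$ in this block has a positive limit, and condition 3 holds for small $\gamma$.

**(iv). An isolated peak.** Fix a system satisfying conditions 1–3. By condition 1, there are $a,v$ with $a^\top v=0$ and $a^\top Z_1(0)v>0$. Thus the open set of pairs $(a,v)$ with
$$a^\top Z_1(0)v>\max\{0,a^\top v\}$$
is nonempty. By conditions 2 and 3, for almost every pair in this set, the numbers $a^\top\eta_k^\pm(t)$ with $1\le k<K$ are pairwise distinct and $a^\top\Gamma_k\ne0$ for all these $k$. Fix such a pair.

These numbers tend to $0$ or $a^\top v$ as $t\to\infty$, and for $k=K$ they equal $0$ or $a^\top v$. Their maximum is therefore attained exactly once, at some $k^*<K$, with a positive gap to all other values. Replacing $v$ by $-v$ replaces $\eta^\pm$ by $\eta^\mp-v$, so we may assume that the maximum belongs to $\eta^+$. The hypotheses of Lemma 6 now hold for $T=\infty$.

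**(v). Proof of (b).** The offset cost is a quadratic penalty for the surjective linear constraint $y^s=y^T$. Hence the matrices of the free loop converge to those for $T=\infty$ as $\lambda_{\min}(T)\to\infty$. The limit is exponentially stable modulo $X\mathcal N$, so $\eta_k^\pm(t)$ converges uniformly in $t$. Thus (16) persists for large $T$, and $\Gamma_{k^*}$ is unchanged.

Apply Lemma 6, and intersect its half-spaces with two nested boxes that contain $0$, $v$ and all predicted outputs in their interior. This does not alter the closed loop. Both $0$ and $v$ lie in $\operatorname{int}\mathbb Y^s$.

**(vi). Proof of (a).** Apply Lemma 6 with $T=\infty$. Along the resulting trajectory, the multiplier $\nu^s$ of the constraint that fixes $y^s$ is bounded uniformly in $t$ and $\tau$. Indeed, it is linear in $\zeta$, the setpoint, and the state modulo $X\mathcal N$, all of which are bounded.

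Let $\mathbb Y^s\subset\{a^\top y\le b^s\}$ be a full-dimensional polytope with $0$ and $v$ among its vertices. Let $\mathbb Y$ be the intersection of $\{a^\top y\le b\}$ with a sufficiently large box. For $z\in\{0,v\}$, choose $n_z$ in the interior of the normal cone of $\mathbb Y^s$ at $z$. Given $T\succ0$, replace the setpoint $z$ by
$$y^T=z+\Lambda T^{-1}n_z.$$
For large $\Lambda$, the vector $\nu^s+2T(y^T-z)=\nu^s+2\Lambda n_z$ always lies in this normal cone. The same trajectory then satisfies the optimality conditions of (3) for the weight $T$. ∎

Theorem 7 shows that the threshold in Theorem 4(b) has the right order. Scaling the setpoints and output constraints by a common factor scales the trajectory and leaves the facet normals unchanged. In the situation of Theorem 7(b), steps of a fixed multiple of $\rho$ therefore cause divergence for arbitrarily small margins $\rho$.

Input bounds stop the divergence only by becoming active. If all input constraints stayed inactive, convexity would force the closed loop to coincide with the divergent one. A small weight $S\succ0$ gives no bound that is uniform in $S$ either. Over any finite number of cycles, the auxiliary loop of Lemma 6 depends continuously on $S$, and its strict inequalities persist. Hence the input exceeds any prescribed level once $S$ is small enough.

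## 4. Numerical example

Two actuators, one with an extra delay, drive a quantity $z$:
$$z_{t+1}=u^{(1)}_t+u^{(2)}_{t-1},\qquad y_t=(z_t,z_{t-1}).$$
The state $(z_t,u^{(2)}_{t-1},z_{t-1})$ gives a stable minimal realization with $D=0$ and $B$ of full column rank. The input $(1,-1)$ is a redundant direction.

Berberich et al. (2020, Section 2.3) remark that these properties of $B$ and $D$ make the equilibrium input unique. The example shows that one also needs the matrix (18) to have full column rank. Their four tank system satisfies this condition.

We limit the rate at which $z$ may rise by choosing
$$\mathbb Y=\{y\in[-8,8]^2:y^{(1)}-y^{(2)}\le2\},\qquad\mathbb Y^s=0.99\,\mathbb Y.$$
The inputs are unconstrained, $Q=I$, $S=0$ and $T=\frac32I$, while $R\succ0$ and $L\ge6$ are arbitrary. The system starts at rest at the origin. The setpoint is $y^T=(\vartheta_t,\vartheta_t)$ with $\vartheta_t\in[0,6]$, and it is always reachable.

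The closed loop can be computed exactly. With $y^s=(s,s)$, and with $\bar z$ denoting the predicted next value of $z$, the cost is at least
$$(z_{t-1}-s)^2+2(z_t-s)^2+2(\bar z-s)^2+3(s-\vartheta_t)^2.$$
Equality holds if the planned input is constantly $u^s$. Such plans realize every pair $(\bar z,s)$, with $u^{(2)}_t-u^{(2)}_{t-1}=s-\bar z$. Put $\hat z_t=(z_{t-1}+2z_t+3\vartheta_t)/6$. Minimizing subject to $\bar z\le z_t+2$ gives
$$z_{t+1}=\min\{\hat z_t,\,z_t+2\},\qquad u^{(2)}_t=u^{(2)}_{t-1}+\tfrac34\max\{0,\,\hat z_t-z_t-2\}.\tag{20}$$
All other constraints hold, because $z_t$ and $s$ stay in $[0,6]$ and $s-\bar z\le\frac32$.

By (20), the second input never decreases. Let $\vartheta_t$ alternate between $6$ and $0$ every $\tau\ge3$ steps. Three steps with $\vartheta_t=0$ give $z_t\le\frac76$, so each upward switch raises $u^{(2)}$ by at least $\frac16$. As $\tau\to\infty$, the gain per cycle tends to $\frac34$. Thus
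$$u^{(2)}_t\to+\infty,\qquad u^{(1)}_t\to-\infty,$$
while $z_t$ remains in $[0,6]$. The output does not reveal the drift, since its recursion in (20) does not involve the inputs.

Now let the setpoint start at zero and rise by at most $2$ per step. By induction, each increment $\hat z_t-z_t$ is a convex combination of the two previous increments of $z$ and the latest setpoint increment, so it is at most $2$. Hence $u^{(2)}_t=0$ for all $t$, however often the setpoint moves across $[0,6]$.

## 5. Conclusion

We analyzed data-driven tracking MPC when the setpoint leaves the equilibrium input open. For polyhedral sets of admissible equilibria and a start near an optimal equilibrium, a rate limit on the setpoint keeps the input within a range proportional to the initial error plus the range of the setpoint. Without such a limit, and without input setpoint and input constraints, suitably chosen output constraints make the input diverge for almost every strictly proper system with $n\ge m>p\ge2$, however long the dwell time. Our results concern noise-free data, and the constant in Theorem 4 is not optimized. Computing the largest safe setpoint increment from data is a natural next problem.
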